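\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\cS{\mathcal{S}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\one{\mathbf{1}}
\def\co{\mathrm{co}\,}
\def\la{\langle}
\def\ra{\rangle}

\title{Monotone Refinements of the Limiting Second-Order Necessary Condition in Sparse Optimization Are $\Pi_2^p$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the second-order necessary condition of Huyen, Jiao and Tuyen for sparse problems with $C^{1,1}$ data can be improved as a test of optimality. We work with a class of explicitly given piecewise quadratic objectives, on which local optimality belongs to coNP. We prove that every necessary condition which implies theirs, and which is monotone with respect to the second-order subdifferentials, is $\Pi_2^p$-hard to decide on this class. Monotonicity is not needed for conditions that depend only on the Clarke generalized Hessian. The bound is attained by a condition that selects one limiting Hessian for each admissible support. When the gap between the sparsity level and the size of the support is fixed, the best complexity of such a condition drops to NP-completeness, whereas the original condition stays $\Pi_2^p$-hard and is also $\forall\R$-hard.
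\end{abstract}

\noindent\textbf{Keywords} Sparse optimization $\cdot$ second-order necessary conditions $\cdot$ limiting second-order subdifferential $\cdot$ polynomial hierarchy $\cdot$ list decoding

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C46 $\cdot$ 90C60 $\cdot$ 49J52 $\cdot$ 68Q17

\section{Introduction}

The basic model of sparse optimization is
\begin{equation}\label{SP}
\min f(x)\quad\text{s.t.}\quad x\in\cS:=\{x\in\R^n:\|x\|_0\le s\},\tag{SP}
\end{equation}
where $0<s<n$ and $\|x\|_0$ counts the nonzero entries of $x$. Objectives built from the Huber loss or the squared hinge loss have a Lipschitz gradient but may have no Hessian at the point of interest. Second-order conditions for them need a generalized second derivative.

Conditions for $C^{1,1}$ programs go back to Hiriart-Urruty, Strodiot and Nguyen \cite{HSN}, who used the Clarke generalized Hessian. Chieu, Lee and Yen \cite{CLY} and Khanh et al.\ \cite{KKMP} gave conditions in terms of second-order subdifferentials. Pan, Xiu and Zhou \cite{PXZ} treated \eqref{SP} with smooth data. Recently, Huyen, Jiao and Tuyen \cite{HJT1,HJT2} treated sparse problems with $C^{1,1}$ data by means of the limiting second-order subdifferential $\partial^2f$. At a local solution $\bar x\neq0$ of \eqref{SP} with $\nabla f(\bar x)=0$, their necessary condition \cite[Proposition 3.1 and Theorem 3.4]{HJT1} reads
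\begin{equation}\label{N}
\forall u\in T_{\cS}(\bar x)\quad\exists z\in\partial^2f(\bar x)(u):\quad\la z,u\ra\ge0.\tag{N}
\end{equation}

A necessary condition is meant to be easier to check than optimality. For quadratic data the two tasks essentially coincide, and their hardness at the first level of the polynomial hierarchy is classical; see Murty and Kabadi \cite{MK} for sign constraints and Tillmann and Pfetsch \cite{TP} for sparse eigenvalue problems. For nonsmooth data, Tian and So \cite{TS} proved NP- and coNP-hardness of first-order stationarity tests for piecewise affine functions, and Ye \cite{Ye} obtained parameterized versions. Guan and So \cite{GS} proved oracle lower bounds for finding points that satisfy an approximate unconstrained form of \eqref{N}. Each of these results concerns a fixed notion of stationarity. They leave open whether a better condition could be built from the same generalized derivative.

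We answer this question for \eqref{N}. Call a condition a \emph{refinement} if it implies \eqref{N} and holds at all solutions with quadratic growth. Call it \emph{monotone} if it survives when the limiting second-order constructions are enlarged and the Fr\'echet one is reduced (Definition \ref{def:ref}). The answer depends on the \emph{slack} $r:=s-\|\bar x\|_0$. For the class $\cQ$ of piecewise quadratic objectives in Definition \ref{def:Q}, we prove the following.

\begin{center}
\begin{tabular}{lll}
\hline
 & any fixed slack & unrestricted slack\\
\hline
local optimality & in coNP & in coNP\\
condition \eqref{N} & $\Pi_2^p$-hard, $\forall\R$-hard & $\Pi_2^p$-hard, $\forall\R$-hard\\
every monotone refinement & NP-hard & $\Pi_2^p$-hard\\
the monotone refinement \eqref{B} & NP-complete & $\Pi_2^p$-complete\\
\hline
\end{tabular}
\end{center}

The main result is the right-hand entry of the third row. Unless the polynomial hierarchy collapses, no monotone refinement can be decided in polynomial time, even with an oracle for local optimality. The left-hand column shows that the freedom in the choice of the support is responsible. To our knowledge, lower bounds of this kind for a whole family of optimality conditions are new.

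To reach all monotone refinements at once, we construct one function that has a sparse minimizer although each of its Hessians has few directions of positive curvature. We then encode a quantified Boolean formula in an objective whose second-order subdifferential contains that of this function if the formula is true, and violates \eqref{N} if it is false. The link between the two is Sudan's list decoding of Reed--Solomon codes \cite{Sudan}. Encoding quantified variables by codes or dispersers is an established technique in complexity theory; see Kumar and Sivakumar \cite{KS} and Umans \cite{Umans}.

Section \ref{sec2} collects the background. Section \ref{sec3} introduces refinements and gives the upper bounds. Section \ref{sec4} contains the two constructions, which are applied in Section \ref{sec5} to prove the lower bounds. The last section states what remains open.

\section{Preliminaries}\label{sec2}

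We write $I$ for the identity matrix, $\preceq$ for the semidefinite order, $e_j$ for the unit vectors, $\one$ for the vector of ones, and $t_+:=\max\{t,0\}$. For an index set $T$, the vector $\one_T$ is its indicator, $P_T:=\mathrm{diag}(\one_T)$, and $\R^n_T$ is the range of $P_T$. The Fr\'echet and limiting subdifferentials are denoted by $\widehat\partial$ and $\partial$.

\begin{definition}[see \cite{KKMP,RW}]
Let $f$ be of class $C^{1,1}$ around $x$. Its \emph{limiting} and \emph{Fr\'echet second-order subdifferentials} are given by
\[
\partial^2f(x)(u)=\partial\la u,\nabla f\ra(x),\qquad
\widehat\partial^2f(x)(u)=\widehat\partial\la u,\nabla f\ra(x).
\]
The set $\cH f(x)$ of \emph{limiting Hessians} consists of the limits of $\nabla^2f(x_i)$ along sequences $x_i\to x$ of points where $\nabla f$ is differentiable. Its convex hull is the \emph{Clarke generalized Hessian}.
\end{definition}

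The set $\cH f(x)$ is a nonempty compact set of symmetric matrices, and
\begin{equation}\label{sandwich}
\cH f(x)\,u\ \subset\ \partial^2f(x)(u)\ \subset\ (\co\cH f(x))\,u .
\end{equation}
The first inclusion is immediate, and the rest is in \cite[Theorem 13.52]{RW}.

We call $F\in C^1(\R^n)$ \emph{conewise quadratic} if $\R^n$ is covered by finitely many convex polyhedral cones with nonempty interior, called \emph{cells}, on each of which $F$ is a quadratic form. Then $\nabla F$ is Lipschitz, and $\cH F(y)$ consists of the Hessians of the cells containing $y$. Since $\nabla F$ is positively homogeneous,
\begin{equation}\label{homog}
\cH F(y)\subset\cH F(0),\qquad\partial^2F(y)(u)\subset\partial^2F(0)(u)\qquad\forall y,u\in\R^n.
\end{equation}

\begin{definition}\label{def:Q}
The class $\cQ$ consists of the functions
\[
F(y)=\tfrac12\la Ay,y\ra+\textstyle\sum_i\varphi_i(A_iy),
\]
where each $A_i$ is a $2\times n$ matrix of rank two and each $\varphi_i$ is conewise quadratic on $\R^2$, given by the list of its cells and forms. The \emph{Huber class} $\cQ_H\subset\cQ$ consists of the functions
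\[
F(y)=\tfrac12\la Ay,y\ra+\textstyle\sum_ic_i\la a_i,y\ra_+^2 .
\]
All data are rational. An \emph{instance} consists of such an $F$, an integer $s$ and a rational point $\bar x$ with $0<\|\bar x\|_0\le s<n$. Its objective is $f(x):=F(x-\bar x)$.
\end{definition}

\begin{remark}\label{rem:cells}
\begin{enumerate}[(i)]
\item A choice of one cell for each $\varphi_i$ determines a polyhedral cone in $\R^n$ on which $F$ is a quadratic form. The cones with nonempty interior serve as cells of $F$, and they are recognized by linear programming. Thus the elements of $\cH f(\bar x)$ can be guessed and verified in polynomial time.
\item The Huber loss $\rho$ with threshold one satisfies $\rho(1+t)=\frac12(1+t)^2-\frac12t_+^2$ near $t=0$. Also, $t_+^2=t^2-(-t)_+^2$. Hence, near $\bar x$, an objective from $\cQ_H$ is a possibly indefinite quadratic polynomial plus Huber losses with positive weights.
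\end{enumerate}
\end{remark}

Hardness refers to polynomial-time many-one reductions; see \cite{AB} for the standard notions and the Cook--Levin theorem. The class $\exists\R$ consists of the problems reducible to the existential theory of the reals, and $\forall\R$ consists of their complements. We use the following known results.
\begin{enumerate}[(F1)]
\item Deciding the truth of $\forall\alpha\in\{0,1\}^k\ \exists\beta\ \Psi(\alpha,\beta)$, where $\Psi$ is a Boolean formula, is $\Pi_2^p$-complete \cite{Stock}.
\item Deciding whether a rational quadratic function is at most a given rational number at some point of a rational polyhedron is in NP \cite{Vav}.
\item For a prime $q$, a polynomial in two variables over $\F_q$ can be factored deterministically in time polynomial in $q$ and its degree \cite{Len}.
\item Given signs $\chi_{ijl}\in\{-1,1\}$ for all triples $i<j<l\le k$, it is $\exists\R$-complete to decide whether there are $y_1,\dots,y_k\in\R^2$ with $\chi_{ijl}\det(y_j-y_i,y_l-y_i)>0$ for all triples. This is the theorem of Mn\"ev and Shor on simple order types; see \cite{Mat}.
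\end{enumerate}
One assertion below assumes the \emph{nondeterministic exponential time hypothesis} (NETH; see \cite{CGIMPS}). It says that, for some $\delta>0$, the unsatisfiable 3-CNF formulas in $k$ variables cannot be recognized in nondeterministic time $2^{\delta k}$ times a polynomial.

\section{Second-Order Necessary Conditions and Their Refinements}\label{sec3}

From now on, $0<\|\bar x\|_0\le s<n$, and all objectives are of class $C^{1,1}$ around $\bar x$ with zero gradient there. No further constraints are imposed, so no constraint qualification is involved. Let $\mathcal J(\bar x)$ be the family of $s$-element index sets containing the support of $\bar x$. Then
\[
T_{\cS}(\bar x)=\bigcup_{J\in\mathcal J(\bar x)}\R^n_J,
\]
and $\cS$ coincides with $\bar x+T_\cS(\bar x)$ near $\bar x$. As in \cite{HJT1}, $\bar x$ is an \emph{isolated local solution of order $2$} if $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ on $\cS$ near $\bar x$ for some $c>0$.

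\begin{definition}\label{def:ref}
Let $\cN$ be a property of triples $(f,\bar x,s)$.
\begin{enumerate}[(i)]
\item $\cN$ is a \emph{refinement} of \eqref{N} if it implies \eqref{N} and holds whenever $\bar x$ is an isolated local solution of order $2$.
\item $\cN$ is \emph{monotone} if it passes from $(g,\bar x,s)$ to $(f,\bar x,s)$ whenever all three of the following hold:
\begin{align}
\cH g(\bar x)&\subset\cH f(\bar x),\tag{M1}\label{M1}\\
\widehat\partial^2g(\bar x)(u)&\supset\widehat\partial^2f(\bar x)(u)\quad\forall u\in\R^n,\tag{M2}\label{M2}\\
\partial^2g(\bar x)(u)&\subset\partial^2f(\bar x)(u)\quad\forall u\in\R^n.\tag{M3}\label{M3}
\end{align}
It is \emph{Hessian-monotone} if \eqref{M1} and \eqref{M2} already suffice.
\item $\cN$ is \emph{convexified} if it depends on $f$ only through $\co\cH f(\bar x)$.
\end{enumerate}
\end{definition}

\begin{remark}
Monotonicity allows a condition to ask for the existence of any family of elements of $\partial^2f(\bar x)(u)$, $\cH f(\bar x)$ or their convex hulls, subject to arbitrary relations across directions. It also allows a requirement on all elements of $\widehat\partial^2f(\bar x)(u)$, as in \cite{CLY,KKMP}. Conjunctions and disjunctions of monotone conditions are monotone. By \eqref{sandwich}, condition \eqref{N} says that $\max_{H\in\cH f(\bar x)}\la Hu,u\ra\ge0$ on $T_\cS(\bar x)$. So it is both Hessian-monotone and convexified.
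\end{remark}

We first record the complexity of optimality itself.

\begin{proposition}\label{prop:coNP}
On $\cQ$, deciding whether $\bar x$ is a local solution of \eqref{SP} is in coNP. The same holds for isolated local solutions of order $2$.
\end{proposition}

\begin{proof}
By homogeneity, $\bar x$ is not a local solution if and only if $F(u)\le-1$ for some $u\in T_\cS(\bar x)$. It is not an isolated local solution of order $2$ if and only if $F(u)\le0$ for some $u\in T_\cS(\bar x)$ with a coordinate equal to $\pm1$. Guess $J\in\mathcal J(\bar x)$, a cell and, in the second case, the coordinate and its sign. Then apply (F2).
\end{proof}

Our lower bounds will be attained by the branchwise condition
\begin{equation}\label{B}
\forall J\in\mathcal J(\bar x)\quad\exists H\in\cH f(\bar x):\quad\la Hu,u\ra\ge0\quad\forall u\in\R^n_J.\tag{B}
\end{equation}
Its necessity is a standard consequence of Jensen's lemma, and we include the argument for completeness.

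\begin{proposition}\label{prop:B}
Condition \eqref{B} holds at every local solution, and it is a Hessian-monotone refinement of \eqref{N}. On $\cQ$ it is in $\Pi_2^p$. Instances of length $L$ and slack $r$ that satisfy it are recognized in nondeterministic time $L^{r+O(1)}$.
\end{proposition}

\begin{proof}
Let $\bar x$ be a local solution, $J\in\mathcal J(\bar x)$ and $\varepsilon>0$. Let $\ell$ be a local Lipschitz constant of $\nabla f$, and put $y':=y-P_Jy$. For small $y$,
\[
f(\bar x+y)\ge f(\bar x+P_Jy)-\ell\|y\|\|y'\|\ge f(\bar x)-\tfrac\varepsilon2\|y\|^2-\tfrac{\ell^2}{2\varepsilon}\|y'\|^2 .
\]
So $h(y):=f(\bar x+y)+\varepsilon\|y\|^2+\frac{\ell^2}{2\varepsilon}\|y'\|^2$ is semiconcave with a strict local minimum at $0$. By Jensen's lemma \cite[Lemma A.3]{CIL}, the local minimizers of linear perturbations of $h$ have positive measure in every ball around $0$. By Rademacher's theorem, $\nabla^2h$ exists at some of them, and there it is positive semidefinite. Hence some $H\in\cH f(\bar x)$ satisfies $\la Hu,u\ra\ge-2\varepsilon\|u\|^2$ on $\R^n_J$. Compactness of $\cH f(\bar x)$ gives \eqref{B}.

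Condition \eqref{B} implies \eqref{N} by \eqref{sandwich}, and it is preserved under \eqref{M1}. For a given $J$, one can guess $H$ as in Remark \ref{rem:cells}(i) and check semidefiniteness in polynomial time. Since $|\mathcal J(\bar x)|\le n^r$, both complexity bounds follow.
\end{proof}

The next lemma replaces monotonicity for convexified conditions.

\begin{lemma}\label{lem:conv}
Let $F,G$ be conewise quadratic with $\cH G(0)\subset\cH F(0)$. Suppose that $\bar x$ is an isolated local solution of order $2$ for $G(\cdot-\bar x)$. Then $F(\cdot-\bar x)$ satisfies every convexified refinement of \eqref{N}.
\end{lemma}

\begin{proof}
It suffices to find $\widetilde G\in C^{1,1}$ with $\nabla\widetilde G(0)=0$, $\widetilde G=G$ on $T_\cS(\bar x)$, and $\co\cH\widetilde G(0)=\co\cH F(0)$.

Take a cell of $G$, with Hessian $A$. The cone $T_\cS(\bar x)$ is closed and nowhere dense, so the interior of the cell contains a closed ball $B(y_0,\varrho)$ that misses $T_\cS(\bar x)$, with $\varrho<\|y_0\|/2$. The balls $B_i:=4^{-i}B(y_0,\varrho)$, $i\ge1$, with centers $y_i$ and radii $\varrho_i$, are disjoint. Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put
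\[
h(y):=F(y)-\tfrac12\la Ay,y\ra,\qquad
\chi_i(y):=\chi\Big(\frac1i\log\frac{\|y\|}{\varrho_i}\Big),\qquad
\widetilde G:=G+\sum_{i\ge1}(\chi_ih)(\cdot-y_i),
\]
where $\chi_i(0):=1$. For a constant $C$ independent of $i$,
\[
|h(y)|\le C\|y\|^2,\quad\|\nabla h(y)\|\le C\|y\|,\quad
\|\nabla\chi_i(y)\|\le\frac{C}{i\|y\|},\quad\|\nabla^2\chi_i(y)\|\le\frac{C}{i\|y\|^2}.
\]
Therefore, almost everywhere in $B_i$,
\[
\nabla^2\widetilde G(y_i+y)=(1-\chi_i(y))A+\chi_i(y)\nabla^2F(y)+O(1/i).
\]
The series converges in $C^1$, and its partial sums have uniformly Lipschitz gradients. So $\widetilde G\in C^{1,1}$ and $\nabla\widetilde G(0)=0$. Outside the balls, $\widetilde G=G$.

If almost all Hessians on an open set lie in a closed convex set, then all of them do, as one sees by mollification. Hence $\cH\widetilde G(0)\subset\co\cH F(0)$. Near $y_i$ the function $\widetilde G-F(\cdot-y_i)$ is affine, so $\cH F(0)\subset\cH\widetilde G(0)$.
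\end{proof}

\section{Functions with Prescribed Second-Order Subdifferentials}\label{sec4}

\subsection{Encoding a Family of Matrices}

Consider the following data: a rational symmetric $m\times m$ matrix $A$; matrices $E_1,\dots,E_N$, each given in the form $c\,aa^\top$ with rational $c>0$ and $a\ne0$; and a CNF formula $\Theta(\tau,\beta)$ with nonempty clauses, where $\tau\in\{0,1\}^N$. For $\theta\in[0,1]^N$ put
\[
M(\theta):=A+\sum_{i=1}^N\theta_iE_i,\qquad
\cA:=\{\tau:\exists\beta\ \Theta(\tau,\beta)\},\qquad
\cM:=\{M(\tau):\tau\in\cA\}.
\]

\begin{proposition}\label{prop:real}
From these data one can compute in polynomial time a function $F\in\cQ$ on some space $\R^m\times\R^p$ with the following properties, where $\varepsilon=0$.
\begin{enumerate}[\rm(a)]
\item For each $H\in\cH F(0)$ there is $M\in\cM\cup\{-3I\}$ such that
\[
\la H(u,0),(u,0)\ra\le\la Mu,u\ra+\varepsilon\|u\|^2\qquad\forall u\in\R^m.
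\]
\item $\mathrm{diag}(M,I)\in\cH F(0)$ for all $M\in\cM$.
\item $(M(\theta)u,v)\in\partial^2F(0)(u,v)$ for all $(u,v)$, whenever $0\le\theta\le\tau$ for some $\tau\in\cA$.
\end{enumerate}
One can also compute in polynomial time a function $F\in\cQ_H$ that satisfies {\rm(a)} with $\varepsilon=1$ and {\rm(b)}.
\end{proposition}

\begin{proof}
\emph{Step 1: conflicts.} We start from the classical reduction of satisfiability to independent sets \cite{Karp}. For each variable of $\Theta$ take a group of two vertices, labelled by its two literals. For each clause take a group with one vertex for each of its literals. Join two vertices if they lie in one group or carry opposite labels. Let $\gamma$ be the number of groups. An independent set has at most $\gamma$ vertices. If it has $\gamma$, its vertices in the variable groups form a satisfying assignment, and every satisfying assignment arises in this way.

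Choose an integer $R\ge1$ with $M(\one)\preceq(R-3)I$, and put $A_0:=A-\gamma RI$. Attach to every vertex the $m$ \emph{items} $Re_je_j^\top$. In the group of the variable $\tau_i$, attach the further item $E_i$ to the positive literal. Each attached item $c\,aa^\top$ gives two \emph{indices} $\iota$, with $(c_\iota,a_\iota)=(c,a)$ and $(c,-a)$. Two distinct indices \emph{conflict} if they come from the same item or from adjacent vertices. For a conflict-free set $W$ of indices put
\[
S(W):=A_0+\sum_{\iota\in W}c_\iota a_\iota a_\iota^\top .
\]
Such a set uses each item at most once, and the vertices involved are independent. If there are $\gamma$ of them, then $S(W)\preceq M(\tau)$ for some $\tau\in\cA$. Otherwise $S(W)\preceq M(\one)-RI\preceq-3I$. Thus
\begin{equation}\label{SW}
S(W)\preceq M\quad\text{for some }M\in\cM\cup\{-3I\}.
\end{equation}
Conversely, let $\tau\in\cA$ and $u\in\R^m$. Take an independent set of size $\gamma$ that represents $\tau$. For each of its items choose an index with $\la a_\iota,u\ra\ge0$. This gives a conflict-free set $W(\tau,u)$ with $S(W(\tau,u))=M(\tau)$.

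\emph{Step 2: the function.} For the class $\cQ$ we use the homogenized quadratic B-spline
\[
\varphi(t,w):=\tfrac12\big[t_+^2-3(t-w)_+^2+3(t-2w)_+^2-(t-3w)_+^2\big]\quad(w\ge0),
\]
extended by zero to $w<0$. Third differences of a quadratic vanish, so $\varphi=0$ outside the sector $0<t<3w$. Hence $\varphi$ is $C^1$ and conewise quadratic. Put $\eta:=0$ in this case. For the class $\cQ_H$ we take an integer $K\ge\sum_\iota c_\iota\|a_\iota\|^2$, put $\eta:=1/K$, and use
\[
\varphi(t,w):=\frac{(K+1)(t+w)_+^2-(t+(K+1)w)_+^2}{2K}+\frac{K+1}2\,w_+^2 .
\]
In both cases, off finitely many lines,
\begin{equation}\label{gate}
\varphi_{tt}\le1+\eta,\qquad\text{and}\qquad\varphi_{tt}\le0\ \text{ if }t+w<0 .
\end{equation}
For $w<-|t|$ both functions vanish. For $w>|t|$ the first equals $t_+^2/2$ and the second equals $t^2/2$.

Introduce a variable $w_\iota$ for each index. Put $\pi_\iota:=\la a_\iota,x\ra+w_\iota$ and $\bar c:=\max_\iota c_\iota$, and define
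\[
F(x,w):=\tfrac12\la A_0x,x\ra+\tfrac12\|w\|^2+\sum_\iota c_\iota\,\varphi(\la a_\iota,x\ra,w_\iota)-\bar c\sum_{(\iota,\kappa)}(\pi_\iota+2\pi_\kappa)_+^2 .
\]
The last sum runs over the ordered pairs of conflicting indices. This function lies in the required class and is computable in polynomial time.

\emph{Step 3: proof of {\rm(a)}.} Each $H\in\cH F(0)$ is the Hessian at a point where all $\pi_\iota\ne0$ and near which every term of $F$ is quadratic. Let $V$ be the set of indices with $\pi_\iota>0$ at this point. Let $W$ consist of the members of $V$ that conflict with no member of $V$. Put $t_\iota:=\la a_\iota,u\ra$.

The terms $-\bar c(\pi_\iota+2\pi_\kappa)_+^2$ are concave. Each conflicting pair $\{\iota,\kappa\}\subset V$ contributes to $\la H(u,0),(u,0)\ra$ the amount
\[
-2\bar c\big[(t_\iota+2t_\kappa)^2+(t_\kappa+2t_\iota)^2\big]\le-2\bar c\,(t_\iota^2+t_\kappa^2).
\]
Together with \eqref{gate} and $\eta\le1$, this gives
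\begin{align*}
\la H(u,0),(u,0)\ra
&\le\la A_0u,u\ra+(1+\eta)\sum_{\iota\in V}c_\iota t_\iota^2-2\bar c\sum_{\iota\in V\setminus W}t_\iota^2\\
&\le\la S(W)u,u\ra+\eta\sum_{\iota\in W}c_\iota t_\iota^2 .
\end{align*}
The last term is at most $\varepsilon\|u\|^2$, so (a) follows from \eqref{SW}.

\emph{Step 4: proof of {\rm(b)} and {\rm(c)}.} Let $W:=W(\tau,u)$. Put $\bar w_\iota:=1$ for $\iota\in W$ and $\bar w_\iota:=-3$ otherwise. Then $\bar w_\iota+2\bar w_\kappa\le-1$ for every conflicting pair. Hence, near $(0,\bar w)$,
\[
F(x,w)=\tfrac12\la A_0x,x\ra+\tfrac12\|w\|^2+\tfrac12\sum_{\iota\in W}c_\iota\la a_\iota,x\ra_+^2
\]
for the first choice of $\varphi$. For the second choice the same formula holds without the positive parts. Take $u$ orthogonal to no $a_\iota$. In both cases $\nabla^2F(\delta u,\bar w)=\mathrm{diag}(M(\tau),I)$ for small $\delta>0$, and \eqref{homog} gives (b).

Now take the first choice of $\varphi$ and any $(u,v)$. Near $(0,\bar w)$,
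\[
\la(u,v),\nabla F(x,w)\ra=\la A_0u,x\ra+\la v,w\ra+\sum_{\iota\in W}c_\iota\la a_\iota,u\ra\la a_\iota,x\ra_+ .
\]
This function is convex, because $\la a_\iota,u\ra\ge0$ on $W$. Its subdifferential at $(0,\bar w)$ consists of the vectors
\[
\Big(A_0u+\sum_{\iota\in W}\lambda_\iota c_\iota a_\iota a_\iota^\top u,\ v\Big),\qquad0\le\lambda_\iota\le1 .
\]
Take $\lambda_\iota=\theta_i$ for the index coming from $E_i$, and $\lambda_\iota=1$ for the other indices. This gives $(M(\theta)u,v)$, and \eqref{homog} yields (c).
\end{proof}

\begin{lemma}\label{lem:pad}
In both parts of Proposition \ref{prop:real}, after enlarging $p$ and increasing $\varepsilon$ by one, we may require in addition:
\begin{enumerate}
\item[\rm(d)] $\widehat\partial^2F(0)$ has empty values in all nonzero directions.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=(x,w)$. Add two variables $\omega_j^\sigma$, $\sigma=\pm1$, for each coordinate $y_j$, and put
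\[
\widetilde F(y,\omega):=F(y)+\tfrac12\|\omega\|^2+\tfrac12\sum_{j,\sigma}\sigma\big[(\omega_j^\sigma+y_j)_+^2-(\omega_j^\sigma)_+^2\big].
\]
This function lies in the same class as $F$. The new terms add at most $I$ to the $x$-block of a Hessian, which gives (a). Near $(0,-\one)$ we have $\widetilde F=F(y)+\frac12\|\omega\|^2$, so (b) and (c) are inherited through \eqref{homog}.

Suppose that $\phi:=\la(b,\xi),\nabla\widetilde F\ra$ has a Fr\'echet subgradient at $0$. By positive homogeneity this subgradient is a linear minorant of $\phi$, so $\phi(z)+\phi(-z)\ge0$ for all $z$. For the unit vector of the variable $\omega_j^\sigma$, this reads $\sigma b_j\ge0$. Hence $b=0$. Next take $z=(e_j,\omega)$ with $\omega_j^{\pm1}\in\{0,-1\}$ and all other entries of $\omega$ zero. We get
\[
\sum_\sigma\sigma\xi_j^\sigma\big(|\omega_j^\sigma+1|-|\omega_j^\sigma|\big)\ge0 .
\]
The two expressions in parentheses take the values $\pm1$ independently, so $\xi=0$.
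\end{proof}

The following choice of $A$ and $E_i$ represents all matrices of moderate size.

\begin{lemma}\label{lem:grid}
For positive integers $m,\Lambda$ one can compute $A,E_1,\dots,E_N$ in time polynomial in $m\Lambda$ such that, for every symmetric matrix $H$ with entries in $[-\Lambda,\Lambda]$:
\begin{enumerate}[\rm(i)]
\item if $DH$ is integral for some integer $1\le D\le\Lambda$, then $H=M(\tau)$ for some $\tau\in\{0,1\}^N$;
\item there are $\tau\in\{0,1\}^N$ and $0\le\theta\le\tau$ with $H=M(\theta)$ and $M(\tau)\preceq H+2mI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_\nu$ run over the vectors $e_j$ and $e_j+e_l$, $j<l$. Then $H=\sum_\nu h_\nu b_\nu b_\nu^\top$, where the coefficients are $H_{jj}-\sum_{l\ne j}H_{jl}$ and $H_{jl}$. Thus $|h_\nu|\le m\Lambda$. Put $A:=-m\Lambda\sum_\nu b_\nu b_\nu^\top$. Let the list $(E_i)$ contain $2m\Lambda$ copies of $D^{-1}b_\nu b_\nu^\top$ for each $\nu$ and each $D=1,\dots,\Lambda$.

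For (i), represent the integer part of $h_\nu+m\Lambda$ by copies of weight $1$, and its fractional part by copies of weight $1/D$. For (ii), use only copies of weight $1$, with at most one fractional $\theta_i$ for each $\nu$, and round $\theta$ up to get $\tau$. Then
\[
M(\tau)-H\preceq\sum_\nu b_\nu b_\nu^\top=(m-1)I+\one\one^\top\preceq2mI.\qedhere
\]
\end{proof}

\subsection{A Sparse Minimizer with Few Directions of Positive Curvature}

Let $1\le r<m$. For $T\subset\{1,\dots,m\}$ consider the compact convex set of symmetric matrices
\[
\mathcal U_T:=\{H:-4mI\preceq H\preceq m(10P_T-3I)\},
\]
and let $\mathcal U$ be the union of the sets $\mathcal U_T$ with $|T|\le40r$.

\begin{proposition}\label{prop:twin}
There is a conewise quadratic function $G_0$ on $\R^m$ such that:
\begin{enumerate}[\rm(i)]
\item $G_0(x)\ge\frac m2\|x\|^2$ whenever $\|x\|_0\le r$;
\item each $H\in\cH G_0(0)$ lies in $\mathcal U$, and $DH$ is integral for some integer $1\le D\le81m$;
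\item $\partial^2G_0(0)(u)\subset\mathcal Uu$ for all $u\in\R^m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $G_0(x):=m(\psi(x)-2\|x\|^2)$, where
\[
\psi(x):=\min_{t\ge0}\Big\{20rt^2+\frac12\sum_{j}(|x_j|-t)_+^2+5\sum_{j}(|x_j|-2t)_+^2\Big\}.
\]
If $\|x\|_0\le r$, the expression in braces is at least
\[
5\sum_{j:\,x_j\ne0}\big[(2t)^2+(|x_j|-2t)_+^2\big]\ge\tfrac52\|x\|^2 .
\]
This proves (i).

The function $\psi$ is even. It is convex, being a partial minimum of a convex function. The minimizer $t=t(x)$ is the unique solution of
\begin{equation}\label{thr}
40rt=\sum_j(|x_j|-t)_++20\sum_j(|x_j|-2t)_+ ,
\end{equation}
and $t(x)>0$ for $x\neq0$. Fix signs $\sigma_j$ and sets $T\subset U\subset\{1,\dots,m\}$. Consider the points $x$ with $\sigma_jx_j\ge0$ for all $j$ such that $|x_j|\ge2t(x)$ on $T$, $t(x)\le|x_j|\le2t(x)$ on $U\setminus T$, and $|x_j|\le t(x)$ off $U$. For them, \eqref{thr} gives
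\[
t(x)=\frac{\la b,x\ra}{D},\qquad b_j:=\sigma_j(\one_U+20\,\one_T)_j,\qquad D:=40r+|U|+40|T|\le81m .
\]
Conversely, if these inequalities hold with $\la b,x\ra/D$ in place of $t(x)$, then this number solves \eqref{thr}. So the sets considered are polyhedral cones. They cover $\R^m$, and hence $t(\cdot)$ is continuous. Since the minimizer is unique, $\psi$ is differentiable, with the continuous partial derivatives
\[
\partial_j\psi(x)=\mathrm{sgn}(x_j)\big[(|x_j|-t(x))_++10(|x_j|-2t(x))_+\big].
\]
Thus $\psi$ is conewise quadratic. Its Hessian on a cell is $P_U+10P_T-bb^\top/D$, which lies between $0$ and $I+10P_T$.

For $x\ne0$ put $T(x):=\{j:|x_j|\ge2t(x)\}$. The first sum in \eqref{thr} is at least $|T(x)|\,t(x)$, so $|T(x)|\le40r$. Every cell containing $x$ has $T\subset T(x)$. Therefore
\begin{equation}\label{local}
\co\cH G_0(x)\subset\mathcal U_{T(x)}\subset\mathcal U\qquad\forall x\ne0 .
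\end{equation}
Together with the formula for the Hessians, this proves (ii).

Let $\phi:=\la u,\nabla G_0\ra$. By \eqref{sandwich} and \eqref{local}, $\widehat\partial\phi(x)\subset\mathcal Uu$ for $x\neq0$. If $z\in\widehat\partial\phi(0)$, then $\phi\ge\la z,\cdot\ra$ by homogeneity. Equality holds because $\phi$ is odd, so $z$ is also a gradient of $\phi$ at nonzero points. Hence all Fr\'echet subgradients of $\phi$ lie in the compact set $\mathcal Uu$, and (iii) follows by passing to limits.
\end{proof}

\section{Application to Lower Bounds for Necessary Conditions}\label{sec5}

\subsection{Sparse Optimization with Unrestricted Slack}

Let $k,d\ge1$ and $r:=10^5d$. Let $q\ge r$ be a prime with $q^d\ge2^k$. Put $m:=rq$, and identify the coordinates of $\R^m$ with the points of $\{0,\dots,r-1\}\times\F_q\subset\F_q^2$. Read $\alpha\in\{0,1\}^k$ as an integer, and let $p_\alpha\in\F_q[X]$ be the polynomial of degree less than $d$ whose coefficients are its digits in base $q$. Its graph
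\[
J_\alpha:=\{(a,p_\alpha(a)):a=0,\dots,r-1\}
\]
is a set of $r$ coordinates. The next lemma is Sudan's algorithm \cite{Sudan} with our parameters.

\begin{lemma}\label{lem:list}
For a set $T$ of at most $40r$ coordinates, the list
\[
\mathcal L(T):=\{\alpha\in\{0,1\}^k:|J_\alpha\cap T|\ge r/20\}
\]
has at most $2000$ elements and is computable in time polynomial in $q$.
\end{lemma}

\begin{proof}
A polynomial $Z\in\F_q[X,Y]$ with $\deg_XZ\le2000d$ and $\deg_YZ\le2000$ has more than $4\cdot10^6d=40r$ coefficients. So linear algebra yields such a polynomial $Z\ne0$ that vanishes on $T$. For $\alpha\in\mathcal L(T)$, the polynomial $Z(X,p_\alpha(X))$ has degree at most $4000d$ and at least $5000d$ roots. Hence it is zero, and $Y-p_\alpha(X)$ divides $Z$. There are at most $2000$ such factors. Find them by (F3) and test each one.
\end{proof}

\begin{theorem}\label{thm:red}
Given $d,q$ as above and a sentence $\forall\alpha\in\{0,1\}^k\ \exists\beta\ \Psi(\alpha,\beta)$ of length $L$, one can compute in time polynomial in $qL$ an instance $(f,\bar x,s)$ from $\cQ$ with slack $r=10^5d$ and the following properties.
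\begin{enumerate}[\rm(i)]
\item If the sentence is false, there is a nonzero $u\in T_\cS(\bar x)$ with
\[
\la z,u\ra\le-\|u\|^2\qquad\forall z\in\partial^2f(\bar x)(u).
\]
\item If the sentence is true, there is a conewise quadratic $G$ such that $g:=G(\cdot-\bar x)$ has $\bar x$ as an isolated local solution of order $2$, and \eqref{M1}, \eqref{M2} and \eqref{M3} hold.
\end{enumerate}
The same is true for $\cQ_H$ with \eqref{M3} omitted.
\end{theorem}

\begin{proof}
Call a set $T$ of at most $40r$ coordinates \emph{good} if $\Psi(\alpha,\cdot)$ is satisfiable for every $\alpha\in\mathcal L(T)$. Take $A,E_1,\dots,E_N$ from Lemma \ref{lem:grid} with $\Lambda:=81m$, and put
\[
\cA:=\{\tau\in\{0,1\}^N:M(\tau)\preceq m(10P_T-I)\text{ for some good }T\}.
\]
A certificate for $\tau\in\cA$ consists of $T$ and one satisfying $\beta$ for each $\alpha\in\mathcal L(T)$. By Lemma \ref{lem:list}, it can be checked in time polynomial in $qL$. The Cook--Levin theorem therefore provides, within such a time bound, a CNF formula $\Theta$ that defines $\cA$ as in Section \ref{sec4}.

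Let $F$ on $\R^m\times\R^p$ be given by Proposition \ref{prop:real} and Lemma \ref{lem:pad}, so that $\varepsilon\le2$. Put
\[
\bar x:=(0,\one),\qquad s:=p+r,\qquad f:=F(\cdot-\bar x).
\]
The slack is $r$, and $T_\cS(\bar x)=\{(x,w):\|x\|_0\le r\}$.

(i) Choose $\alpha$ such that $\Psi(\alpha,\cdot)$ is unsatisfiable, and put $a:=\one_{J_\alpha}$. For every good $T$ we have $\alpha\notin\mathcal L(T)$. Thus
\[
\la m(10P_T-I)a,a\ra=m\,(10|J_\alpha\cap T|-r)\le-\tfrac m2\|a\|^2\le-3\|a\|^2 .
\]
So $\la Ma,a\ra\le-3\|a\|^2$ for all $M\in\cM\cup\{-3I\}$. By property (a) and \eqref{sandwich}, the direction $u:=(a,0)$ is as required.

(ii) Now every set of at most $40r$ coordinates is good. Put $G(x,w):=G_0(x)+\frac12\|w\|^2$. By Proposition \ref{prop:twin}(i), $\bar x$ is an isolated local solution of order $2$ for $g$. Note that the entries of matrices in $\mathcal U$ are bounded by $7m\le\Lambda$.

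Let $H\in\cH G_0(0)$. By Proposition \ref{prop:twin}(ii) and Lemma \ref{lem:grid}(i), $H=M(\tau)$ for some binary $\tau$. Since $H\in\mathcal U$, we have $\tau\in\cA$. Property (b) gives \eqref{M1}.

Property (d) gives \eqref{M2} in nonzero directions. In the zero direction both sides equal $\{0\}$.

Finally, by Proposition \ref{prop:twin}(iii), each element of $\partial^2g(\bar x)(u,v)$ has the form $(Hu,v)$ with $H\in\mathcal U_T$ and $|T|\le40r$. Lemma \ref{lem:grid}(ii) yields $0\le\theta\le\tau$ with $H=M(\theta)$ and
\[
M(\tau)\preceq H+2mI\preceq m(10P_T-I).
\]
So $\tau\in\cA$. For the class $\cQ$, property (c) gives \eqref{M3}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cN$ be a refinement of \eqref{N} that is monotone or convexified.
\begin{enumerate}[\rm(i)]
\item Deciding $\cN$ on $\cQ$ is $\Pi_2^p$-hard.
\item Assume NETH. There is no function $e(r)=o(r)$ such that, for each fixed $r$, the instances from $\cQ$ with slack $r$ that satisfy $\cN$ are recognized in nondeterministic time $O(L^{e(r)})$, where $L$ is the length of the instance.
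\end{enumerate}
If $\cN$ is Hessian-monotone or convexified, both assertions hold already for the Huber class $\cQ_H$.
\end{theorem}

\begin{proof}
Consider the instance of Theorem \ref{thm:red}. If the sentence is false, then \eqref{N} fails, and so does $\cN$. If it is true, then $g$ satisfies $\cN$. It follows that $f$ satisfies $\cN$, by monotonicity or by Lemma \ref{lem:conv}. Inclusion \eqref{M3} is not used when $\cN$ is Hessian-monotone or convexified. In every case, $\cN$ holds if and only if the sentence is true.

(i) Take $d=k$ and a prime $q\in[r,2r]$. The reduction then runs in polynomial time, and (F1) applies.

(ii) Suppose that such a function exists, with $e\ge1$. Fix $d$. By trial division find a prime $q\ge\max\{r,2^{k/d}\}$ with $q=O(2^{k/d})$. True sentences of length $L$ are then recognized in nondeterministic time
\[
O\big((2^{k/d}L)^{C\,e(10^5d)}\big),
\]
where $C$ does not depend on $d$. Given $\delta>0$, choose $d$ with $C\,e(10^5d)/d<\delta$. Taking for $\Psi$ the negation of a 3-CNF formula in $\alpha$, we contradict NETH.
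\end{proof}

\begin{corollary}
Condition \eqref{B} is $\Pi_2^p$-complete on $\cQ$ and on $\cQ_H$. If some monotone or convexified refinement of \eqref{N} can be decided on $\cQ$ in polynomial time with an oracle for local optimality on $\cQ$, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main}(i) with Propositions \ref{prop:B} and \ref{prop:coNP}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Under NETH, Theorem \ref{thm:main}(ii) shows that the exponent $r+O(1)$ in Proposition \ref{prop:B}, which comes from listing all supports, cannot be made sublinear by passing to another monotone refinement.
\item Some restriction on $\cN$ is necessary, since local optimality is itself a refinement and lies in coNP. There is no contradiction with Theorem \ref{thm:red}(ii): that statement makes $\bar x$ optimal for $g$, and makes no claim about its optimality for $f$.
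\end{enumerate}
\end{remark}

\subsection{Sparse Optimization with Fixed Slack}

For fixed slack, \eqref{B} is in NP. We show that this is optimal, and that it improves on \eqref{N} unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{theorem}\label{thm:fixed}
Fix $r\ge0$, and consider the instances from $\cQ$ with slack $r$.
\begin{enumerate}[\rm(i)]
\item Every monotone or convexified refinement of \eqref{N} is NP-hard. In particular, \eqref{B} is NP-complete.
\item Condition \eqref{N} is $\Pi_2^p$-hard and $\forall\R$-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Psi(\beta)$ be a CNF formula. Apply Proposition \ref{prop:real} and Lemma \ref{lem:pad} with $m=N=r+2$, $A=-3I$, $E_j=4e_je_j^\top$ and $\Theta(\tau,\beta)=\Psi(\beta)$. Put $\bar x:=(e_1,\one)$ and $s:=p+1+r$.

If $\Psi$ is unsatisfiable, then $\cM=\emptyset$. By (a), condition \eqref{N} fails in the direction $(e_1,0)$. If $\Psi$ is satisfiable, then $I\in\cM$. By (b), (c) and (d), the function $g:=\frac12\|\cdot-\bar x\|^2$ satisfies \eqref{M1}--\eqref{M3}. So the refinement holds for $f$, by monotonicity or by Lemma \ref{lem:conv}.

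(ii) Let $\cM$ be a nonempty family of integral symmetric $m\times m$ matrices with polynomially bounded entries, whose membership has certificates checkable in polynomial time. By Lemma \ref{lem:grid}(i) and the Cook--Levin theorem, it has the form required in Proposition \ref{prop:real}. Take the function $F\in\cQ$ with $\varepsilon=0$, and add $r+1$ variables on which it does not depend. Put $\bar x:=(\one,\one,0)$ and $s:=m+p+r$. By (a), (b) and \eqref{sandwich},
\begin{equation}\label{equiv}
\eqref{N}\text{ fails}\iff\exists u\in\R^m\ \ \forall M\in\cM:\ \la Mu,u\ra<0 .
\end{equation}

For $\forall\R$-hardness, let $\cM$ consist of the Hessians of the quadratic forms
\[
(y_1,\dots,y_k)\mapsto-\chi_{ijl}\det(y_j-y_i,y_l-y_i)
\]
in (F4). By \eqref{equiv}, condition \eqref{N} fails if and only if the signs can be realized.

For $\Pi_2^p$-hardness, take a sentence as in (F1), with truth values written as $\pm1$. Let $\cM$ consist of the matrices of the following forms in $u=(u_0,\dots,u_k)$:
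\begin{gather*}
\pm k(u_j^2-u_0^2)-u_0^2\qquad(j=1,\dots,k),\\
2u_0^2-\sum_{j=1}^k(u_j-\alpha_ju_0)^2\qquad(\Psi(\alpha,\cdot)\text{ satisfiable}).
\end{gather*}
If $\Psi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$, all these forms are negative at $(1,\alpha)$. Conversely, suppose that they are all negative at $u$. The forms of the first kind force $u_0\ne0$, say $u_0=1$, and $|u_j^2-1|<1/k$. With $\alpha_j:=\mathrm{sgn}\,u_j$ we get $|u_j-\alpha_j|<1/k$, so $2-\sum_j(u_j-\alpha_j)^2>0$. This form therefore does not belong to the family, which means that $\Psi(\alpha,\cdot)$ is unsatisfiable. By \eqref{equiv}, condition \eqref{N} holds if and only if the sentence is true.
\end{proof}

\section{Conclusions}

We have determined the best complexity, on the piecewise quadratic class $\cQ$, of a monotone refinement of the necessary condition in \cite{HJT1}. For fixed slack, the condition can be strengthened and brought down to NP, and no further. For unrestricted slack, every monotone or convexified refinement is $\Pi_2^p$-hard, and the branchwise condition attains this level, although local optimality is in coNP.

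Our argument does not cover conditions that use the nonconvex sets $\partial^2f(\bar x)(u)$ in a nonmonotone way. Whether the lower bound extends to them is open. We also do not know whether the bound for all monotone refinements already holds on the Huber class, where we proved it for Hessian-monotone and convexified refinements.

\begin{thebibliography}{99}

\bibitem{AB} S. Arora, B. Barak, \emph{Computational Complexity: A Modern Approach}, Cambridge University Press, 2009.

\bibitem{CGIMPS} M.L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider, Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility, Proc. ITCS 2016, 261--270.

\bibitem{CLY} N.H. Chieu, G.M. Lee, N.D. Yen, Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems, Appl. Anal. Optim. 1 (2017), 461--476.

\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.

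\bibitem{GS} J. Guan, A.M.-C. So, On the hardness of deterministic second-order optimization of functions with Lipschitz gradients, arXiv:2607.24120.

\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot, V.H. Nguyen, Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data, Appl. Math. Optim. 11 (1984), 43--56.

\bibitem{HJT1} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality conditions for sparse differentiable optimization problems via limiting second-order subdifferentials, arXiv:2606.01998.

\bibitem{HJT2} L.T.T. Huyen, L. Jiao, N.V. Tuyen, Second-order optimality conditions for $C^{1,1}$ sparsity constrained optimization problems via disjunctive programming, arXiv:2611.09146.

\bibitem{Karp} R.M. Karp, Reducibility among combinatorial problems, in: \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{KKMP} P.D. Khanh, V.V.H. Khoa, B.S. Mordukhovich, V.T. Phat, Second-order subdifferential optimality conditions in nonsmooth optimization, arXiv:2312.16277.

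\bibitem{KS} R. Kumar, D. Sivakumar, Proofs, codes, and polynomial-time reducibilities, Proc. IEEE Conference on Computational Complexity 1999, 46--53.

\bibitem{Len} A.K. Lenstra, Factoring multivariate polynomials over finite fields, J. Comput. System Sci. 30 (1985), 235--248.

\bibitem{Mat} J. Matou\v{s}ek, Intersection graphs of segments and $\exists\R$, arXiv:1406.2636.

\bibitem{MK} K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987), 117--129.

\bibitem{PXZ} L. Pan, N. Xiu, S. Zhou, On solutions of sparsity constrained optimization, J. Oper. Res. Soc. China 3 (2015), 421--439.

\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Stock} L.J. Stockmeyer, The polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976), 1--22.

\bibitem{Sudan} M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity 13 (1997), 180--193.

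\bibitem{TS} L. Tian, A.M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, Proc. SODA 2025.

\bibitem{TP} A.M. Tillmann, M.E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, IEEE Trans. Inform. Theory 60 (2014), 1248--1259.

\bibitem{Umans} C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, Proc. FOCS 1999, 465--474.

\bibitem{Vav} S.A. Vavasis, Quadratic programming is in NP, Inform. Process. Lett. 36 (1990), 73--77.

\bibitem{Ye} Y. Ye, Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses, arXiv:2605.10219.

\end{thebibliography}
\end{document}
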